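# The "True" Cost of Correlation Clustering: 4/3 Is Unattainable, and So Is 3/2 Against Pseudometric Truths

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon and Liberty proposed to judge a clustering algorithm against an unknown ground truth, and to compare its error with that of the pairwise information it was given. They proved that a randomized algorithm can keep the ratio at most 2, and they asked whether 1.5 is possible. Their example on three elements gives a lower bound of 4/3, which is also the value they state for their linear relaxation.

We show that 4/3 cannot be attained. On an explicit input made of five blocks, every randomized algorithm, whatever its running time, has ratio greater than 1.334 against one of five ground truth clusterings.

The analysis of Ailon and Liberty applies equally when the truth is a $[0,1]$-valued pseudometric. For such truths we prove a lower bound of $(5+4\sqrt2)/7=1.5224\ldots$ Hence no analysis that examines the truth three elements at a time can reach 1.5. The same construction raises the integrality gap for Correlation Clustering with metric weights from $6/5$ to $(1+\sqrt2)/2$.

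## 1 Introduction

In Correlation Clustering, introduced by Bansal, Blum and Chawla [3], each pair of elements is labeled similar or dissimilar, and one seeks a clustering that contradicts few labels. Ailon and Liberty [2] treated the labels $h$ as a corrupted copy of an unknown clustering $\tau$. In their problem, CorrelationClusteringX, the output $x$ should satisfy
$$E[f(\tau,x)]\le C\,f(\tau,h)\quad\text{for every clustering }\tau,$$
where $f$ counts the pairs on which two labelings differ. Thus $C$ is the price of making pairwise predictions transitive. They achieved $C=2$ and asked about $C=1.5$. This paper is about how small $C$ can be.

**The Three Element Example.** Suppose $h$ declares $u,v$ similar, $v,w$ similar, and $u,w$ dissimilar. Three clusterings each contradict exactly one label. If the truth is a random one of them, then $h$ makes one error and every clustering makes at least $4/3$ errors on average. This is the example of [2, Section 6], and we know of no stronger published lower bound for randomized algorithms. Since [2, Theorem 2.1] also states $4/3$ as an upper bound for fractional outputs, it is natural to guess that $4/3$ is the answer.

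**Connection to Consensus Clustering.** A distribution over truths is an instance of consensus clustering [1]. Deciding each pair by majority gives a lower bound on the cost of that instance. To rule out a factor $C$, it suffices to find an instance whose optimum exceeds $C$ times the majority bound. The $4/3$-approximation of Ailon, Charikar and Newman [1] says nothing about this ratio, because it is measured against a stronger bound. Likewise, the recent algorithms and integrality gaps for traditional Correlation Clustering [5, 7] concern the distance of the output from $h$, and not from $\tau$.

Our main result refutes the guess. We give an input on which no randomized algorithm achieves $1.334$. The numerical gain is small, but it shows that the three element example is not extremal, and that no rounding of the relaxation can yield $4/3$.

Our second result concerns $1.5$. The linear program in [2] has a constraint for every pseudometric truth, and the rounding is analyzed one triple at a time. Guarantees proved this way hold for all pseudometric truths. We show that no such guarantee is better than $1.5224$, whatever the algorithm. This does not exclude $1.5$ against clusterings, but it excludes this way of proving it.

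The closest earlier construction is the $6/5$ integrality gap of Chawla, Makarychev, Schramm and Yaroslavtsev [6, Section 5.2]. We borrow from it a metric with two values and a half-integral fractional solution. Their values, $1/3$ and $2/3$, would give exactly $3/2$ here. We get past $3/2$ with a random pattern in which short distances are in the majority.

Section 2 states the results. Section 3 treats clusterings as truths, and Section 4 treats pseudometrics. Section 5 examines the two algorithms of [2], and shows that one lemma there is incorrect. Section 6 lists what remains open. No proof below relies on a theorem of [2].

## 2 Definitions and Statement of Results

We follow the notation of [2]. Let $V$ be a set of $n$ elements, and let $\mathcal K$ be the set of symmetric functions $V\times V\to[0,1]$ that vanish on the diagonal. Let $\mathcal I\subseteq\mathcal K$ consist of the $\{0,1\}$-valued functions, and $\Delta\subseteq \mathcal K$ of the pseudometrics. The clusterings are $\mathcal C=\mathcal I\cap\Delta$, where the value 0 means "together". For $k_1,k_2\in\mathcal K$ put
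$$f(k_1,k_2)=\sum_{u<v}\Big(k_1(u,v)\big(1-k_2(u,v)\big)+\big(1-k_1(u,v)\big)k_2(u,v)\Big).$$
This is affine in each argument, and on $\mathcal I$ it is the Hamming distance.

On input $h\in\mathcal I$, a randomized algorithm draws its output from some distribution $\mathcal D$ on $\mathcal C$. Our lower bounds apply to every $\mathcal D$, so they need no complexity assumption.

**Theorem 2.1.** *For every $n\ge499$ there are an input $h\in\mathcal I$ and five clusterings with the following property. For every distribution $\mathcal D$ on $\mathcal C$, one of the five clusterings, $\tau$, satisfies*
$$E_{x\sim\mathcal D}[f(\tau,x)]>1.334\,f(\tau,h).$$

For pseudometric truths the bound is larger, and a single truth defeats all outputs. Let
$$\gamma=\frac{5+4\sqrt2}{7}=1.5224\ldots$$

**Theorem 2.2.** *For every $\varepsilon>0$ and all sufficiently large $n$ there are $h\in\mathcal I$ and $\tau\in\Delta$ with $f(\tau,h)>0$ such that*
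$$f(\tau,x)\ge(\gamma-\varepsilon)f(\tau,h)\quad\text{for all }x\in\mathcal C.$$
*The constant $\gamma$ is best possible among truths $\tau$ whose off-diagonal values are within a factor 2 of one another.*

The next definition describes the arguments that this rules out.

**Definition 2.1.** *Let $y\in\mathcal K$ and let $\mathcal D$ be a distribution on $\mathcal C$. A* three point proof *of factor $C$ for $(y,\mathcal D)$ is an identity of affine functions of $\tau\in\mathcal K$,*
$$C f(\tau,y)-E_{x\sim\mathcal D}[f(\tau,x)]=\sum_{u<v<w}\ell_{uvw}(\tau),$$
*where $\ell_{uvw}$ depends only on the values of $\tau$ inside $\{u,v,w\}$ and is nonnegative on the five clusterings of that triple.*

The analysis in [2, Section 4] has this form. Its terms for single pairs can be absorbed into triples.

**Corollary 2.3.** *Let $h$ be the input of Theorem 2.2, and let $C_1,C_2\ge0$. Suppose that $y\in\mathcal K$ satisfies $f(\tau,y)\le C_1f(\tau,h)$ for all $\tau\in\Delta$, and that $(y,\mathcal D)$ has a three point proof of factor $C_2$. Then $C_1C_2\ge\gamma-\varepsilon$.*

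The choice $y=h$, $C_1=1$ covers algorithms that work on $h$ directly. Taking $y$ to be a solution of the linear program of [2] covers algorithms that relax and then round.

Minimizing $f(\tau,x)$ over $x\in\mathcal C$ for a *known* $\tau\in\Delta$ is Correlation Clustering with weights that obey the probability and triangle inequality constraints. Its standard relaxation minimizes over $\Delta$. The following improves the lower bound $6/5$ of [6].

**Theorem 2.4.** *The integrality gap of this relaxation is at least $(1+\sqrt2)/2=1.2071\ldots$*

Finally, [2] asks whether the factor 2 is tight for its algorithm QuickCluster. A standard example shows that it is. The same example applies to the limit $x_{dif}$ of the morphing process of [2].

**Observation 2.5.** *Let $n\ge3$, let $h$ have exactly one dissimilar pair, and let $\tau$ be the clustering with one cluster. Then $f(\tau,h)=1$, while QuickCluster run on $h$ has expected cost $2-2/n$, and $f(\tau,x_{dif})=2-2/n$.*

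## 3 Randomness Is Not Enough for 4/3

In this section we prove Theorem 2.1. As usual, we average over the truths [10].

### 3.1 The Average Cost of a Clustering

Fix $h$, and fix clusterings $\tau_1,\dots,\tau_k$ with positive weights $w_1,\dots,w_k$ of sum $W$. For a pair $e$, let $m(e)$ be the total weight of the truths that disagree with $h$ on $e$. Define the *base cost* and the *penalty* of $x$ by
$$M=\sum_e m(e),\qquad \Pi(x)=\sum_{e:\;x(e)\ne h(e)}\big(W-2m(e)\big).$$

**Lemma 3.1.** *We have $\sum_i w_if(\tau_i,h)=M$, and $\sum_iw_if(\tau_i,x)=M+\Pi(x)$ for every $x\in\mathcal C$.*

*Proof.* A pair $e$ contributes $m(e)$ to the first sum. It contributes $m(e)$ to the second sum if $x(e)=h(e)$, and $W-m(e)$ otherwise. □

So we want every clustering to have penalty greater than $M/3$. Three truths never achieve this, whatever their weights and the size of $V$.

**Lemma 3.2.** *For any $h$ and any three weighted truths, one of the three, taken as $x$, satisfies $\sum_iw_if(\tau_i,x)\le\frac43\sum_iw_if(\tau_i,h)$.*

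*Proof.* Scale so that $W=1$. We may take $h$ to be the weighted majority on every pair, since this minimizes the right side. If some $w_i\ge1/2$, then $\tau_i$ is itself such a majority.

Otherwise, let $N_i$ count the pairs on which $\tau_i$ differs from both other truths. Then $M=\sum_i w_iN_i$ and $\Pi(\tau_i)=(1-2w_i)N_i$. Let $\pi$ be the smallest of these penalties. By convexity of $w\mapsto w/(1-2w)$,
$$M\ge\pi\sum_i\frac{w_i}{1-2w_i}\ge3\pi.\qquad\square$$

### 3.2 The Input and the Truths

Partition a set of 499 elements into five blocks:
$$|A|=160,\qquad|B|=138,\qquad|S_1|=|S_2|=94,\qquad|T|=13.$$
Let $h=0$ inside each block and between blocks that are adjacent in the following tree. Let $h=1$ on all other pairs.

```
S1
  \
   A --- B --- T
  /
S2
```

The truths are as follows, with bars separating clusters. Their weights sum to $W=69$.

| truth | clusters | weight |
|---|---|---|
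| $\tau_1$ | $A\,S_1S_2\mid B\,T$ | 23 |
| $\tau_2$ | $A\,B\,S_1T\mid S_2$ | 15 |
| $\tau_3$ | $A\,B\,S_2T\mid S_1$ | 15 |
| $\tau_4$ | $A\,B\,S_1\mid S_2\mid T$ | 8 |
| $\tau_5$ | $A\,B\,S_2\mid S_1\mid T$ | 8 |

**Note:** Here is the idea behind this choice. If $h$ errs on a pair with probability $p$, then copying a random truth errs there with probability $2p(1-p)$. The ratio exceeds $4/3$ only if $p<1/3$. But on an inconsistent triple the three error probabilities sum to at least 1.

The four large blocks form a star on which all these probabilities are exactly $1/3$. The gain comes from the small block $T$. When the truth puts $T$ with $A$, it also puts $T$ with $S_1$ or with $S_2$, and it alternates between them. The pairs between $T$ and $S_i$ lie in no inconsistent triple, and $h$ errs on each with probability only $15/69$. The block sizes are chosen so that the algorithm gains almost nothing by avoiding these pairs.

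Inside a block, $m=0$. The next table lists the other pairs. The column $N$ gives the number of pairs between the two blocks. The last column is the penalty for contradicting $h$ on all of them. Each row that mentions $S_i$ applies to both $i=1$ and $i=2$.

| blocks | $h$ | $N$ | $m$ | $(69-2m)N$ |
|---|---|---|---|---|
| $A,B$ | 0 | 22080 | 23 | $P_{AB}=507840$ |
| $A,S_i$ | 0 | 15040 | 23 | $P_{AS}=345920$ |
| $B,T$ | 0 | 1794 | 16 | $P_{BT}=66378$ |
| $B,S_i$ | 1 | 12972 | 23 | $P_{BS}=298356$ |
| $S_1,S_2$ | 1 | 8836 | 23 | $P_{SS}=203228$ |
| $A,T$ | 1 | 2080 | 30 | $P_{AT}=18720$ |
| $S_i,T$ | 1 | 1222 | 15 | $P_{ST}=47658$ |

Every pair has a positive penalty. The base cost is
$$\begin{aligned}M&=23\,(22080+2\cdot15040+2\cdot12972+8836)+16\cdot1794+30\cdot2080+2\cdot15\cdot1222\\&=2127384.\end{aligned}\tag{1}$$

### 3.3 Bounding the Penalty

We first dispose of clusterings that split a block, by a standard argument.

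**Lemma 3.3.** *For every $x\in\mathcal C$ there is an $x'\in\mathcal C$ that splits no block and has $\Pi(x')\le\Pi(x)$.*

*Proof.* Choose a uniformly random representative from each block, independently. Let $x'$ put two blocks together exactly when $x$ puts their representatives together. This is a clustering, and it has no penalty inside blocks.

Between two given blocks, $h$ and $m$ are constant, and the representatives form a uniformly random pair. So the expected penalty of $x'$ between these blocks equals that of $x$. Hence $E[\Pi(x')]\le\Pi(x)$. □

**Lemma 3.4.** *Every $x\in\mathcal C$ has $\Pi(x)\ge710560$.*

*Proof.* By Lemma 3.3 we may assume that $x$ splits no block. Let $Q$ be the cluster that contains $A$. All penalties are positive, so we may omit any of them from the count.

1. $B\not\subseteq Q$. Then $x$ pays $P_{AB}$. In addition, it either separates some $S_i$ from $A$ or puts $S_1$ with $S_2$. Thus
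$$\Pi(x)\ge P_{AB}+\min\{P_{AS},P_{SS}\}=711068.$$

2. $B\subseteq Q$, and $Q$ contains neither $S_i$. Then $x$ pays $2P_{AS}$. It also pays $P_{BT}$ if $T$ is outside $Q$, and $P_{AT}$ if $T$ is inside. Thus
$$\Pi(x)\ge2P_{AS}+\min\{P_{BT},P_{AT}\}=710560.$$

3. $B\subseteq Q$, and $Q$ contains exactly one $S_i$. Then $x$ pays $P_{AS}+P_{BS}$. It also pays $P_{BT}$ if $T$ is outside $Q$, and $P_{AT}+P_{ST}$ if $T$ is inside. Thus
$$\Pi(x)\ge P_{AS}+P_{BS}+\min\{P_{BT},P_{AT}+P_{ST}\}=710654.$$

4. $Q$ contains $B$, $S_1$ and $S_2$. Then
$$\Pi(x)\ge2P_{BS}+P_{SS}=799940.\qquad\square$$

By (1), $0.334\,M=710546.256<710560$. Lemmas 3.1 and 3.4 therefore give, for every distribution $\mathcal D$,
$$\sum_{i=1}^5w_i\,E_{x\sim\mathcal D}[f(\tau_i,x)]\ \ge\ M+710560\ >\ 1.334\sum_{i=1}^5w_if(\tau_i,h).$$
So the required inequality holds for some $i$.

For $n>499$, add elements that are dissimilar to everything and are singletons in all five truths. This leaves $f(\tau_i,h)$ unchanged. Moreover, $f(\tau_i,x)$ is at least the cost of $x$ restricted to the original elements. This proves Theorem 2.1.

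In the language of consensus clustering, we have exhibited 69 clusterings, counted with multiplicity, whose best consensus costs more than $1.334$ times the majority bound.

## 4 Pseudometric Truths

In this section we prove Theorem 2.2, Corollary 2.3 and Theorem 2.4. We look for a truth whose distances average $1/2$ on every large set, so that all clusterings cost about the same. Individual distances should be far from $1/2$, so that $h$ costs little.

### 4.1 A Random Metric with Two Values

Put $a=\sqrt2/4$ and $\alpha=2-\sqrt2$. Independently for each pair $e$, set
$$\big(h(e),\tau(e),y(e)\big)=\begin{cases}(0,\ a,\ 1/2)&\text{with probability }\alpha,\\(1,\ 2a,\ 1)&\text{with probability }1-\alpha.\end{cases}$$
The off-diagonal values of $\tau$ lie in $[0,1]$ and are within a factor 2 of one another. The same holds for $y$. Hence $\tau,y\in\Delta$ for every outcome.

**Lemma 4.1.** *Let $N=\binom n2$ and $\delta=n^{3/2}\sqrt{\ln n}$, where $n\ge2$. With positive probability, all of the following hold:*
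$$f(\tau,x)\ge\tfrac12N-\delta\quad\text{for every }x\in\mathcal C,$$
$$f(\tau,h)\le\tfrac{4\sqrt2-5}{2}N+\delta,\qquad f(\tau,y)\le(\sqrt2-1)N+\delta.$$

*Proof.* For fixed $x$, each of the three costs is a sum of $N$ independent terms in $[0,1]$. We compute the mean of one term.

Since $E[\tau(e)]=a(2-\alpha)=1/2$, a term of $f(\tau,x)$ has mean $1/2$ for either value of $x(e)$.

We have $(1-\alpha)(1-2a)=(3\sqrt2-4)/2$. So a term of $f(\tau,h)$ has mean
$$\alpha a+(1-\alpha)(1-2a)=\frac{\sqrt2-1}{2}+\frac{3\sqrt2-4}{2}=\frac{4\sqrt2-5}{2},$$
and a term of $f(\tau,y)$ has mean
$$\frac\alpha2+(1-\alpha)(1-2a)=\sqrt2-1.$$

By Hoeffding's inequality [9], such a sum deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2/N}\le2n^{-4n}$. There are at most $n^n+2$ sums to consider, and $2(n^n+2)n^{-4n}<1$. □

Fix such an outcome. Every pair contributes a positive amount to $f(\tau,h)$. Since $\delta=o(N)$,
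$$\frac{\min_{x\in\mathcal C}f(\tau,x)}{f(\tau,h)}\ge\frac1{4\sqrt2-5}-o(1)=\gamma-o(1).$$
This is the lower bound in Theorem 2.2. In the same way,
$$\frac{\min_{x\in\mathcal C}f(\tau,x)}{f(\tau,y)}\ge\frac1{2(\sqrt2-1)}-o(1)=\frac{1+\sqrt2}2-o(1).$$
As $y\in\Delta$, this proves Theorem 2.4.

The next lemma is the last sentence of Theorem 2.2.

**Lemma 4.2.** *Suppose the off-diagonal values of $\tau\in\Delta$ lie in $[t,2t]$. Then some $x\in\mathcal C$ has $f(\tau,x)\le\gamma f(\tau,h)$ for all $h\in\mathcal I$.*

*Proof.* A pair with $\tau(e)=d$ contributes at least $\min\{d,1-d\}$ to $f(\tau,h)$. If $t\le1/4$, the single cluster pays exactly this on every pair. If $t\ge1/2$, the clustering into singletons does.

Otherwise put $\xi=(4t-1)/(1-2t)>0$ and $\kappa=\gamma-1=1/(\frac12+\sqrt2)$. Output the single cluster with probability $p=\min\{1,\kappa/\xi\}$, and the singletons with probability $1-p$.

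If $d>1/2$, the expected cost of the pair is $(1-d)+p(2d-1)$. Since $d\le 2t$, we have $2d-1\le\xi(1-d)$. So the cost is at most $\gamma(1-d)$.

If $d\le1/2$, the expected cost is $d+(1-p)(1-2d)$. We have $1-p\le\kappa(1+\xi)/2$, because
$$\frac\kappa\xi+\frac{\kappa(1+\xi)}2\ge\kappa\Big(\frac12+\sqrt2\Big)=1.$$
Also $(1+\xi)/2=t/(1-2t)$ and $d\ge t$. Hence $(1-p)(1-2d)\le\kappa d$, and the cost is at most $\gamma d$.

The cheaper of the two clusterings is the required $x$. □

### 4.2 Three Point Proofs

**Lemma 4.3.** *On three elements, every member of $\Delta$ is a convex combination of clusterings.*

*Proof.* Let the distances be $d_1,d_2,d_3$, with sum $s$. Let $x_i$ be the clustering that joins only the $i$-th pair.

If $s\le2$, give $x_i$ weight $s/2-d_i$ and give the single cluster weight $1-s/2$. If $s>2$, give $x_i$ weight $1-d_i$ and give the singletons weight $s-2$.

In both cases the weights are nonnegative and sum to 1, and the $i$-th pair is separated with total weight $d_i$. □

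By Lemma 4.3, each term $\ell_{uvw}$ of a three point proof is nonnegative on all of $\Delta$. Under the hypotheses of Corollary 2.3, the truth $\tau$ of Theorem 2.2 therefore satisfies
$$(\gamma-\varepsilon)f(\tau,h)\le E_{x\sim\mathcal D}[f(\tau,x)]\le C_2f(\tau,y)\le C_1C_2f(\tau,h).$$
This proves Corollary 2.3.

## 5 QuickCluster and Morphing on an Almost Complete Graph

We prove Observation 2.5. The input is a known tight example for the pivot algorithm of [1] under the traditional objective; see [4, Section 2]. Let $\{u,v\}$ be the only dissimilar pair.

**QuickCluster:** On an input in $\mathcal I$, the algorithm picks a uniformly random center, clusters it with the elements similar to it, and recurses on the rest. If the first center is neither $u$ nor $v$, the output is $\tau$. Otherwise the output has one singleton and costs $n-1$. The expected cost is $2(n-1)/n$.

**Morphing:** Write $z_+=\max\{z,0\}$ and
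$$F(a;b,c)=-(a-b-c)_++(b-a-c)_++(c-a-b)_+.$$
The process of [2] starts at $h_0=h$ and follows
$$\frac{d\,h_t(p,q)}{dt}=\frac1{n-2}\sum_{r\ne p,q}F\big(h_t(p,q);h_t(q,r),h_t(r,p)\big).$$
The right side is Lipschitz, so the solution is unique. Let $g(t)=e^{-nt/(n-2)}$. We claim that the solution is
$$h_t(u,v)=\frac2n+\Big(1-\frac2n\Big)g(t),\qquad h_t(u,w)=h_t(v,w)=\frac{1-g(t)}n\quad(w\ne u,v),$$
with all other values zero.

Indeed, the only violated triangles are those containing both $u$ and $v$, and each is violated by $g(t)$. The equation thus requires the derivatives $-g(t)$ and $g(t)/(n-2)$, which are those of the two displayed functions. Letting $t\to\infty$ gives
$$f(\tau,x_{dif})=\frac2n+\frac{2(n-2)}n=2-\frac2n.$$
This proves Observation 2.5.

**Remark:** For $n\ge4$ this contradicts [2, Lemma 3.3], which asserts $f(\tau,x_{dif})\le\frac43f(\tau,h)$. The cause is [2, Lemma 3.1]. Its argument gives a decay rate of $3/(n-2)$ for the violations, but the rate is stated as 3. So the proof of [2, Theorem 2.1] is incomplete. The example does not disprove that theorem's statement, and it does not affect the factor 2 for QuickCluster run directly on $h$.

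## 6 Discussion

### 6.1 Clusterings versus pseudometrics

The two lower bounds have different sources. In Section 3 the adversary is a distribution over clusterings, and it gains by spreading one kind of error over several truths. In Section 4 it gains because the triangle inequality places no constraint on a pattern of distances $a$ and $2a$. A proof of the factor 1.5 against clusterings must use some property of clusterings that is not visible on three elements.

### 6.2 Other

- We have not determined the optimal factor against clusterings. We have no reason to think that the input of Section 3 is the worst one.
- Is $\gamma$ the optimal factor against all pseudometric truths? By Lemma 4.2, a truth giving a larger bound must have two distances whose ratio exceeds 2.
- We do not settle whether the fractional relaxation of [2] always has value at most $4/3$. By Section 5, the limit of the morphing process does not establish it.
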